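# A short proof of the smoothing bound for semidefinite programs with many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baes and Bürgisser considered semidefinite programs with a positive definite objective matrix, inequality constraints with unit right-hand sides, and a feasible dual. They showed that such a program can be solved to relative accuracy $\delta$ in $\mathcal O(1/\delta)$ iterations, each with a cost linear in the number of constraints. We give a self-contained proof of their complexity theorem, in the same model of computation and with the same constant in the iteration bound. The proof shows that one potential never increases along a scheme with constant parameters. It involves no differentiation: its estimates come from $\ln t\le t-1$, the Cauchy–Schwarz inequality, and the completion of a square.

## 1 Introduction

When a semidefinite program has very many constraints and a moderate accuracy suffices, first-order methods are an attractive alternative to interior-point methods. Baes and Bürgisser [BB] studied the problem

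$$\max\{\langle C,X\rangle_F:\ \langle A_j,X\rangle_F\le 1\ \text{ for } j=1,\dots,m,\quad X\succeq0\}, \tag{1.1}$$

where the matrices are symmetric of size $n\times n$, the matrix $C=LL^T$ is positive definite, and the dual has a feasible point $\bar y$. Their main result [BB, Theorem 5.2] is that a solution with relative accuracy $\delta$ can be found in

$$\mathcal O\left(\frac{n^3+mn^2}{\delta}\,\rho\,\|\bar y\|_1\sqrt{\ln(m)\ln(n)}+mn^3\right) \tag{1.2}$$

elementary operations. Here $\rho$ is the largest spectral norm of the matrices $L^{-1}A_jL^{-T}$, and an eigendecomposition is charged $\mathcal O(n^3)$ operations. The underlying iteration bound is $4\rho\|\bar y\|_1\sqrt{\ln(m)\ln(n)}/\delta$.

Their proof reduces (1.1) to a saddle-point problem and imports three results of Nesterov [Nes05a, Nes07]: the smoothness of a regularized maximum, the primal-dual convergence of the fast gradient scheme, and the strong convexity of the matrix entropy in the trace norm. The last result is also known as the quantum Pinsker inequality. How much of this theory does (1.2) need?

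Nemirovski's prox-method [Nem04] gives another route to a rate of order $1/\delta$. So do the optimistic methods of Rakhlin and Sridharan [RS13], developed for matrix variables in [VVM+23, BLLV25]. These proofs also combine a general convergence theorem with the strong convexity of the entropy.

Closer to our argument are analyses that follow a log-sum-exp potential, such as those of Wibisono et al. [WTP22] and Lazarsfeld et al. [LBP+26]. The shortest we know is due to Zou [Zou26, Lemma 2.1]. It treats matrix games, which correspond to diagonal data. It adds a correction term to the potential and uses both Pinsker's inequality and a bound on the Hessian of the potential. For (1.1), it would need the noncommutative versions of these two facts.

Our proof needs neither fact, and the potential has no correction term. We measure the movement of the iterates by the Frobenius distance between their square roots. Two lemmas of a few lines each then suffice. One iteration is analyzed by adding three instances of the first lemma and bounding the single cross term by the second. Passing to square roots costs a factor of two in the iteration count. We regain it by giving all iterations the same weight, so the constant $4$ is preserved. No minimax theorem, conjugate function, or optimality condition for a subproblem is used.

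The ingredients have precedents, and our contribution is the short proof obtained by combining them.

- The normalization in Section 3 is that of [BB].
- The order of the updates is that of the predictor-corrector method of Chen and Teboulle [CT94]. The scheme can also be seen as an equal-weight form of the accelerated methods in [Tse08, DO19].
- The nonpositivity of the potential is an excessive gap condition in the sense of Nesterov [Nes05b].
- Both lemmas are known in quantum information theory. See [CL14] for a stronger form of the first, and [PS70, Hol72] for comparisons like the second. The expansion in two eigenbases comes from the usual proof of Klein's inequality.
- Soleymani and Piliouras [SP26] use square roots to control the movement of strategies in finite multiplayer games.

Section 2 proves the two lemmas, Section 3 gives the reduction, and Section 4 completes the proof. The Appendix is not needed for (1.2). It adapts the argument to the particular scheme of [BB, Theorem 5.1], with one step coefficient taken from the later paper [BB12].

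## 2 Smoothing inequalities

Let $\mathcal S_d$ be the space of real symmetric $d\times d$ matrices, with Frobenius scalar product $\langle\cdot,\cdot\rangle_F$, Frobenius norm $\|\cdot\|_F$, and spectral norm $\|\cdot\|_\infty$. Let $\Delta_d^M:=\{X\succeq0:\operatorname{Tr}(X)=1\}$. We identify vectors with diagonal matrices, so this section also applies to the standard simplex $\Delta_d\subset\Delta_d^M$.

For $\mu>0$ and $G\in\mathcal S_d$, define

$$F_\mu(G):=\mu\ln\frac{\operatorname{Tr}\exp(G/\mu)}{d},\qquad P_\mu(G):=\frac{\exp(G/\mu)}{\operatorname{Tr}\exp(G/\mu)}\in\Delta_d^M.$$

Then $F_\mu(0)=0$. Keeping only the largest eigenvalue in the trace gives

$$\lambda_{\max}(G)\le F_\mu(G)+\mu\ln(d). \tag{2.1}$$

For $X,Y\in\Delta_d^M$, we set $h(X,Y):=\|X^{1/2}-Y^{1/2}\|_F$. Note that $\|X^{1/2}\|_F=\|Y^{1/2}\|_F=1$.

**Lemma 2.1** *Let $G,H\in\mathcal S_d$, $X:=P_\mu(G)$, and $Y:=P_\mu(H)$. Then*

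$$F_\mu(G)-F_\mu(H)\le\langle X,G-H\rangle_F-\mu\,h(X,Y)^2.$$

**Proof**
By definition, $\mu(\ln X-\ln Y)=G-H-(F_\mu(G)-F_\mu(H))\,\mathbb I_d$. Write $K(X,Y):=\langle X,\ln X-\ln Y\rangle_F$. Taking the scalar product with $X$ gives

$$F_\mu(G)-F_\mu(H)=\langle X,G-H\rangle_F-\mu K(X,Y). \tag{2.2}$$

Take eigendecompositions $X=\sum_i\alpha_iv_iv_i^T$ and $Y=\sum_j\beta_jw_jw_j^T$. Put $c_{ij}:=v_i^Tw_j$, so that $\sum_jc_{ij}^2=1$. The inequality $\ln t\le t-1$ at $t=\sqrt{\beta_j/\alpha_i}$ yields

$$K(X,Y)=\sum_{i,j}c_{ij}^2\,\alpha_i\ln\frac{\alpha_i}{\beta_j}\ \ge\ 2\sum_{i,j}c_{ij}^2\left(\alpha_i-\sqrt{\alpha_i\beta_j}\right)=2-2\langle X^{1/2},Y^{1/2}\rangle_F=h(X,Y)^2.\qquad\blacksquare$$

**Lemma 2.2** *For $B\in\mathcal S_d$ and $X,Y\in\Delta_d^M$, we have*

$$|\langle B,X-Y\rangle_F|\le2\|B\|_\infty\,h(X,Y).$$

*In particular, $\|u-u'\|_1\le2h(u,u')$ for $u,u'\in\Delta_d$.*

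**Proof**
Let $V:=X^{1/2}$ and $W:=Y^{1/2}$. The symmetric part of $(V+W)(V-W)$ is $X-Y$. By Cauchy–Schwarz,

$$|\langle B,X-Y\rangle_F|=|\operatorname{Tr}(B(V+W)(V-W))|\le\|B\|_\infty\|V+W\|_F\|V-W\|_F,$$

and $\|V+W\|_F\le2$. For the second claim, let $B$ be the diagonal matrix of the signs of $u-u'$. ■

## 3 Semidefinite programming

### 3.1 The problem

We consider Problem (1.1), with $A_1,\dots,A_m,C\in\mathcal S_n$, under the hypotheses of [BB].

**Assumption 1:** $C\succ0$.

**Assumption 2:** Some vector $\bar y\ge0$ satisfies $\sum_j\bar y_jA_j\succeq C$.

Let $\mathrm{opt}$ be the optimal value. A feasible $X$ has *relative accuracy* $\delta$ if $\langle C,X\rangle_F\ge(1-\delta)\,\mathrm{opt}$. We denote by $R$ any upper bound on $\mathrm{opt}$. One may take $R=\|\bar y\|_1$, because every feasible $X$ satisfies

$$\langle C,X\rangle_F\le\sum_j\bar y_j\langle A_j,X\rangle_F\le\|\bar y\|_1.$$

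### 3.2 The generic model and relative accuracy

Let $C=LL^T$ be the Cholesky decomposition, and set

$$B_j:=L^{-1}A_jL^{-T},\qquad\rho:=\max_j\|B_j\|_\infty,\qquad\mathcal A(u):=\sum_ju_jB_j,\qquad\mathcal A^*(X):=(\langle B_j,X\rangle_F)_{j=1}^m.$$

Assumption 2 becomes $\mathcal A(\bar y)\succeq\mathbb I_n$, so $\rho>0$. The *generic model* of [BB] is the minimization of $\max_j\langle B_j,X\rangle_F$ over $\Delta_n^M$. We measure the quality of a pair $(X,u)\in\Delta_n^M\times\Delta_m$ by

$$\operatorname{gap}(X,u):=\max_j\langle B_j,X\rangle_F-\lambda_{\min}(\mathcal A(u)).$$

**Lemma 3.1** *Let Assumptions 1 and 2 hold. Let $(\bar X,\bar u)\in\Delta_n^M\times\Delta_m$ satisfy $\operatorname{gap}(\bar X,\bar u)\le\delta/R$. Then $p:=\max_j\langle B_j,\bar X\rangle_F$ is positive, and*

$$X_\delta:=L^{-T}\bar XL^{-1}/p \tag{3.1}$$

*is feasible for (1.1) and has relative accuracy $\delta$.*

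**Proof**
We have $1\le\langle\mathcal A(\bar y),\bar X\rangle_F\le\|\bar y\|_1\,p$, so $p>0$. Since $\langle A_j,X_\delta\rangle_F=\langle B_j,\bar X\rangle_F/p\le1$, the matrix $X_\delta$ is feasible. Its objective value is $1/p$. Hence $1/p\le R$, and the gap is at most $\delta p$.

This means that $\mathcal A(\bar u)\succeq(1-\delta)p\,\mathbb I_n$, or equivalently $\sum_j\bar u_jA_j\succeq(1-\delta)p\,C$. The scalar product with any feasible $X$ gives $(1-\delta)\langle C,X\rangle_F\le1/p$. ■

## 4 Solving the generic model

### 4.1 A scheme with a nonincreasing potential

Suppose that $m,n\ge2$, and choose

$$\mu:=2\rho\sqrt{\ln(m)/\ln(n)},\qquad\nu:=2\rho\sqrt{\ln(n)/\ln(m)},$$

so that $\mu\nu=4\rho^2$.

**Algorithm 4.1** Start from $S_0:=0\in\mathcal S_n$, $U_0:=0\in\mathbb R^m$, and $u_0:=(1/m,\dots,1/m)$. For $k\ge0$:

1. Set $X_k:=P_\mu(-\mathcal A(U_k+u_k))$ and $S_{k+1}:=S_k+X_k$.
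2. Set $u_{k+1}:=P_\nu(\mathcal A^*(S_{k+1}))$ and $U_{k+1}:=U_k+u_{k+1}$.

Thus $S_k$ and $U_k$ are running sums, and Step 1 uses $u_k$ as a prediction of $u_{k+1}$. The relation $u_k=P_\nu(\mathcal A^*(S_k))$ also holds for $k=0$.

**Proposition 4.1** *Let $m,n\ge2$ and $N\ge1$. The averages $\bar X:=S_N/N\in\Delta_n^M$ and $\bar u:=U_N/N\in\Delta_m$ satisfy*

$$\operatorname{gap}(\bar X,\bar u)\le\frac{4\rho\sqrt{\ln(m)\ln(n)}}{N}.$$

**Proof**
We show that the potential

$$\Phi_k:=F_\mu(-\mathcal A(U_k))+F_\nu(\mathcal A^*(S_k))$$

never increases. Let $Y:=P_\mu(-\mathcal A(U_{k+1}))$, $a:=h(Y,X_k)$, and $b:=h(u_{k+1},u_k)$. We apply Lemma 2.1 three times, dropping the square in the first instance:

$$\begin{aligned}
F_\mu(-\mathcal A(U_k+u_k))-F_\mu(-\mathcal A(U_k))&\le-\langle X_k,\mathcal A(u_k)\rangle_F,\\
F_\mu(-\mathcal A(U_{k+1}))-F_\mu(-\mathcal A(U_k+u_k))&\le-\langle Y,\mathcal A(u_{k+1}-u_k)\rangle_F-\mu a^2,\\
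F_\nu(\mathcal A^*(S_{k+1}))-F_\nu(\mathcal A^*(S_k))&\le\langle X_k,\mathcal A(u_{k+1})\rangle_F-\nu b^2.
\end{aligned}$$

Their sum is

$$\Phi_{k+1}-\Phi_k\le\langle X_k-Y,\mathcal A(u_{k+1}-u_k)\rangle_F-\mu a^2-\nu b^2.$$

By Lemma 2.2, the scalar product is at most

$$2a\,\|\mathcal A(u_{k+1}-u_k)\|_\infty\le2a\rho\,\|u_{k+1}-u_k\|_1\le4\rho ab=2\sqrt{\mu\nu}\,ab.$$

Hence $\Phi_{k+1}-\Phi_k\le-(\sqrt\mu\,a-\sqrt\nu\,b)^2\le0$, and so $\Phi_N\le\Phi_0=0$. By (2.1),

$$N\operatorname{gap}(\bar X,\bar u)=\lambda_{\max}(-\mathcal A(U_N))+\max_j\langle B_j,S_N\rangle_F\le\Phi_N+\mu\ln(n)+\nu\ln(m)\le4\rho\sqrt{\ln(m)\ln(n)}.\qquad\blacksquare$$

### 4.2 Iteration number and complexity

We count operations as in [BB]. Arithmetic is exact, scalar elementary functions have unit cost, and an eigendecomposition in $\mathcal S_n$ costs $\mathcal O(n^3)$.

**Theorem 4.1** *Let Assumptions 1 and 2 hold, let $\delta>0$, and let $R$ be $\|\bar y\|_1$ or any other given upper bound on the optimal value of (1.1).*

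*(i) If $m,n\ge2$ and*

$$N\ge\frac4\delta\,\rho R\sqrt{\ln(m)\ln(n)},$$

*then the matrix (3.1) formed from $\bar X=S_N/N$ is feasible for (1.1) and has relative accuracy $\delta$.*

*(ii) For all $m,n\ge1$, a feasible matrix with relative accuracy $\delta$ can be computed in*

$$\mathcal O\left(\frac{n^3+mn^2}{\delta}\,\rho R\sqrt{\ln(m)\ln(n)}+mn^3\right)$$

*elementary operations.*

**Proof**
Part (i) follows from Proposition 4.1 and Lemma 3.1.

For (ii), computing $L$, the matrices $B_j$, the number $\rho$, and the output (3.1) takes $\mathcal O(mn^3)$ operations. An iteration evaluates each of $\mathcal A$, $\mathcal A^*$, $P_\mu$, and $P_\nu$ once, at a total cost of $\mathcal O(n^3+mn^2)$. Rounding $N$ up adds at most one iteration, whose cost is absorbed by $\mathcal O(mn^3)$. This settles the case $m,n\ge2$.

In the remaining cases, we apply Lemma 3.1 to a pair with zero gap, found in $\mathcal O(mn^3)$ operations. If $m=1$, take $\bar u=1$ and $\bar X=vv^T$, where $v$ is a unit eigenvector for $\lambda_{\min}(B_1)$. If $n=1$, take $\bar X=1$ and let $\bar u$ be the coordinate vector of a largest $B_j$. ■

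With $R=\|\bar y\|_1$, part (ii) is Theorem 5.2 of [BB].

## A The fast gradient scheme

Theorem 5.1 of [BB] states the iteration bound for a particular scheme with increasing weights. The argument of Proposition 4.1 applies to it too, but its parameters call for the sharp constant in the quantum Pinsker inequality. We include a proof of this known inequality.

**Lemma A.1** *For $B\in\mathcal S_d$ and positive definite $X,Y\in\Delta_d^M$, we have $\langle B,X-Y\rangle_F^2\le2\|B\|_\infty^2K(X,Y)$.*

**Proof**
For $\alpha,\beta>0$, Taylor's formula and Jensen's inequality for the density $2(1-t)$ give

$$\alpha\ln\frac\alpha\beta-\alpha+\beta=(\alpha-\beta)^2\int_0^1\frac{(1-t)\,dt}{\beta+t(\alpha-\beta)}\ge\frac{(\alpha-\beta)^2}{2(\alpha+2\beta)/3}.$$

Keep the notation from the proof of Lemma 2.1, and put $b_{ij}:=v_i^TBw_j$ and $r_{ij}:=(\alpha_i+2\beta_j)/3$. Since $\sum_{i,j}c_{ij}^2(\beta_j-\alpha_i)=0$, we obtain

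$$\sum_{i,j}c_{ij}^2(\alpha_i-\beta_j)^2/r_{ij}\le2K(X,Y).$$

The row and column sums of $(b_{ij}^2)$ are at most $\|B\|_\infty^2$, so $\sum_{i,j}b_{ij}^2r_{ij}\le\|B\|_\infty^2$. Now apply Cauchy–Schwarz to $\langle B,X-Y\rangle_F=\sum_{i,j}b_{ij}c_{ij}(\alpha_i-\beta_j)$. ■

Let $m,n\ge2$. The parameters of [BB] are

$$\varepsilon:=\frac{\delta}{\|\bar y\|_1},\qquad\mu:=\frac{\varepsilon}{2\ln(n)},\qquad\nu:=\frac{\rho^2}{\mu},\qquad\gamma_k:=\frac{k+1}2.$$

Put $\Gamma_k:=\sum_{i\le k}\gamma_i=(k+1)(k+2)/4$ and $\tau_k:=\gamma_{k+1}/\Gamma_{k+1}=2/(k+3)$. With its entropy subproblems written in closed form, the scheme reads

$$\begin{aligned}
X_k&=P_\mu(-\mathcal A(x_k)),& z_k&=P_\nu\Big(\mathcal A^*\Big(\sum_{i\le k}\gamma_iX_i\Big)\Big),\\
x_{k+1}&=\tau_kz_k+(1-\tau_k)y_k,\qquad& y_{k+1}&=\tau_kz_{k+1}+(1-\tau_k)y_k,
\end{aligned} \tag{A.1}$$

where $x_0=(1/m,\dots,1/m)$ and $y_0=z_0$.

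One coefficient needs comment. Step 5 of Algorithm 2.1 in [BB] multiplies the gradient by $\tau_k/\nu$. This appears to be a misprint, since the same authors use $\gamma_{k+1}/\nu$ in [BB12, Algorithm 2]. We use the latter coefficient and make no claim about the former. The auxiliary point $\hat x_{k+1}$ of that step then has entries proportional to $z_{k,j}\exp(\gamma_{k+1}\langle B_j,X_{k+1}\rangle_F/\nu)$. It therefore equals $z_{k+1}$, as written in (A.1).

**Proposition A.1** *Let Assumptions 1 and 2 hold, let $m,n\ge2$, and let $N\ge4\rho\|\bar y\|_1\sqrt{\ln(m)\ln(n)}/\delta$. For the iterates (A.1), the matrix (3.1) formed from $\bar X:=\Gamma_N^{-1}\sum_{k\le N}\gamma_kX_k$ is feasible for (1.1) and has relative accuracy $\delta$.*

**Proof**
Set $S_k:=\sum_{i<k}\gamma_iX_i$, $U_k:=\sum_{i<k}\gamma_iz_i$, $u_k:=P_\nu(\mathcal A^*(S_k))$, and $\mu_k:=\mu\Gamma_k$. Then $u_{k+1}=z_k$. By induction, $\Gamma_ky_k=U_{k+1}$ and $\Gamma_kx_k=U_k+\gamma_ku_k$. Thus

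$$X_k=P_{\mu_k}(-\mathcal A(U_k+\gamma_ku_k)),\qquad S_{k+1}=S_k+\gamma_kX_k,\qquad U_{k+1}=U_k+\gamma_ku_{k+1}.$$

Let $\Phi_k(t):=F_t(-\mathcal A(U_k))+F_\nu(\mathcal A^*(S_k))$ and $Y:=P_{\mu_k}(-\mathcal A(U_{k+1}))$. Put $a:=K(Y,X_k)^{1/2}$ and $b:=K(u_{k+1},u_k)^{1/2}$. Add three instances of (2.2) as in Proposition 4.1, passing through $U_k+\gamma_ku_k$. This gives

$$\Phi_{k+1}(\mu_k)-\Phi_k(\mu_k)\le\gamma_k\langle X_k-Y,\mathcal A(u_{k+1}-u_k)\rangle_F-\mu_ka^2-\nu b^2.$$

Lemma A.1 gives $\|u_{k+1}-u_k\|_1\le\sqrt2\,b$, and then bounds the scalar product by $2\rho ab$. As $\mu_k\nu=\Gamma_k\rho^2\ge\gamma_k^2\rho^2$, the right-hand side is nonpositive.

The value $F_t(G)$ is the logarithm of the power mean of order $1/t$ of the eigenvalues of $\exp(G)$, so it is nonincreasing in $t$. Since $\mu_k$ increases with $k$, we obtain $\Phi_{N+1}(\mu_N)\le\Phi_0(\mu_0)=0$. By (2.1),

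$$\operatorname{gap}(\bar X,y_N)\le\mu\ln(n)+\frac{\nu\ln(m)}{\Gamma_N}=\frac\varepsilon2+\frac{8\rho^2\ln(m)\ln(n)}{\varepsilon(N+1)(N+2)}\le\varepsilon.$$

Lemma 3.1 with $R=\|\bar y\|_1$ finishes the proof. ■
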